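# The Time–Communication Trade-off of Exact Sampling under Rényi Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact sampling, a sender selects one of a shared sequence of i.i.d. proposals from $Q$ so that it has distribution $P$, and transmits its index with a fixed code. Hill, Alajaji and Linder showed that the Campbell cost $L(t)$ of this index is governed by the Rényi divergence $D_{1+t}(P\|Q)$, and that the usual causal samplers do worse. We show that their gap is one point of a trade-off that constrains every sampler, causal or not. Let $N$ be the number of proposals examined and let $R(s)=\frac1s\log\mathbb E[N^s]$. For all $P\ll Q$, $t>0$ and $0<s<1$, we prove
$$(1-s)L(t)+sR(s)\ \ge\ D_{1+\frac{t}{1-s}}(P\|Q)+\log s .$$
We also determine the achievable pairs $(L(t),R(s))$ up to additive constants depending only on $s$ and $t$. For i.i.d. blocks with a finite Rényi divergence of sufficiently high order, this gives the exact rate region. In that setting, if $s\le t$ and $dP/dQ$ is not $P$-a.s. constant, the optimal communication rate and the optimal time exponent cannot be attained together. For the simulation of a finite-alphabet memoryless channel by sampling, the exact region is given by the Sibson and Lapidoth–Pfister mutual informations.

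## I. Introduction

A sender and a receiver share independent proposals $U_1,U_2,\ldots$ with distribution $Q$. The sender must choose an index $K$ with $U_K\sim P$ and describe it using a uniquely decodable binary code $\mathcal C$. This task, exact sampling, underlies the standard general-purpose schemes for channel simulation [3], [4]. Hill, Alajaji and Linder [1] studied it under Campbell's cost [2],
$$L(t)=\frac1t\log\mathbb E\big[2^{t\,l(\mathcal C(K))}\big],\qquad t>0,$$
which penalizes long codewords exponentially. They identified $D_{1+t}(P\|Q)$ as the optimal cost per sample. For $t<1$, they also showed that a causal sampler with a nonincreasing index distribution pays at least $D_{1/(1-t)}(P\|Q)$ per sample, under a finiteness assumption. They attributed the difference to the ability of a noncausal sampler to look ahead.

We ask how much looking is needed, and whether the rate in [1] can be attained by a sampler that is also as fast as possible. We measure running time by the number $N$ of proposals examined. Its mean is infinite for every exact sampler when $dP/dQ$ is unbounded [6]. Following Liu and Verdú [5], we therefore use fractional moments,
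$$R(s)=\frac1s\log\mathbb E[N^s],\qquad 0<s<1 .$$
We also consider the probability that $N$ exceeds a deadline.

The two costs conflict, for the following informal reason. Suppose that $dP/dQ\approx h$ on a set of small $P$-probability $p$. To give this set its full probability, the sampler can search $m\ge h$ positions for it on a fraction $h/m$ of its runs. This contributes about $hm^{s-1}$ to $\mathbb E[N^s]$ and $pm^t$ to $2^{tL(t)}$. Rare long searches save time, while frequent short searches save bits. We determine the resulting trade-off within constants in the one-shot setting, and exactly at the level of rates.

Section II gives the definitions, earlier work and a summary of the results. Sections III and IV prove the lower and upper bounds. Section V treats product distributions and memoryless channels, and Section VI gives examples.

*Notation:* Logarithms are to base 2, $\mathbb N=\{1,2,\ldots\}$, and $l(\cdot)$ is the length of a binary word. We omit the argument $(P\|Q)$ of a divergence when it is clear. Integrals in $h$ without limits are over $(0,\infty)$.

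## II. Preliminaries and Summary of Contributions

### A. Rényi Information Measures

Let $P\ll Q$ be distributions on a Polish space $\mathcal U$, and let $r=dP/dQ$. The Rényi entropy of a discrete random variable and the Rényi divergence are
$$H_\alpha(K)=\frac1{1-\alpha}\log\sum_k\mathbb P(K=k)^\alpha,\qquad D_a=\frac1{a-1}\log\mathbb E_Q[r^a].$$

**Proposition 1** (Campbell [2]; see [1, Prop. 1])**.** *Let $\alpha=1/(1+t)$. Every uniquely decodable code for a discrete random variable $K$ has $L(t)\ge H_\alpha(K)$, and some prefix code has $L(t)\le H_\alpha(K)+1$.*

Only values of positive probability need codewords. Define
$$w(h)=Q(r>h),\qquad G(h)=\int_h^\infty w(y)\,dy=\max_A\,[P(A)-hQ(A)]. \tag{1}$$
The maximum is attained at $A=\{r>h\}$. The width function $w$ is a nonincreasing probability density on $(0,\infty)$, bounded by 1 [6]. Throughout, $\Theta$ is a random variable with density $w$.

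For $a>1$ and $0<b\le a$, put
$$D_{a,b}=\frac{a}{b(a-1)}\log\Big(b\int h^{b-1}w(h)^{b/a}\,dh\Big).$$
This is $D_a$ with the $L^a$ norm of $r$ replaced by the Lorentz $L^{a,b}$ quasi-norm [15], and $D_{a,a}=D_a$. The quantity $D_{a,1}$ is the differential Rényi entropy of $w$ of order $1/a$. It is thus a Rényi version of the channel simulation divergence of [6]; see also [8].

**Lemma 1.** *Let $a>1$ and $0<b<a$.*

1. *$D_{a,b}\ge D_a$.*
2. *Suppose $D_a<\infty$. Let $\Sigma=\log r(U)$, where $U$ has $Q$-density $r^a/\mathbb E_Q[r^a]$. Then*
$$D_{a,b}=D_a+\frac{a/b-1}{a-1}\,H_{b/a}(\lceil\Sigma\rceil)+O(1),$$
*with the error bounded in terms of $a$ and $b$ only.*
3. *Suppose $D_{a'}<\infty$ for some $a'>a$. If $r$ is not $P$-a.s. constant, then*
$$D_{a,b}(P^{\otimes n}\|Q^{\otimes n})=nD_a+\frac{a/b-1}{2(a-1)}\log n+O(1).$$
*If $r$ is $P$-a.s. constant, the same holds without the logarithmic term.*

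The proof is in Appendix A. Part 1 is the classical nesting of Lorentz spaces.

For a finite-alphabet channel $W$ with input $X$, output $Y$ and $W_x=W(\cdot\mid x)$, and for $a>1$, the Sibson and Lapidoth–Pfister mutual informations are
$$I^{\rm S}_a=\min_Q\frac1{a-1}\log\mathbb E\Big[2^{(a-1)D_a(W_X\|Q)}\Big],\qquad I^{\rm LP}_a=\min_Q\frac a{a-1}\log\mathbb E\Big[2^{\frac{a-1}aD_a(W_X\|Q)}\Big]. \tag{2}$$
The second equals $\min_{Q_X,Q_Y}D_a(P_{XY}\|Q_X\times Q_Y)$ [9, Thm. 1]. It was found independently by Tomamichel and Hayashi [10], in composite hypothesis testing. Both quantities are additive over independent pairs $(X_i,Y_i)$; see [11] and [9, Thm. 1].

### B. Problem Setup

A *sampler* has private randomness independent of $\{U_i\}$ and examines proposals at distinct positions $i_1,i_2,\ldots$. Each of its decisions is a measurable function of the private randomness and the values seen so far. It stops after an a.s. finite number $N$ of examinations and returns an index $K\in\{i_1,\ldots,i_N\}$. It is *exact* if $U_K\sim P$.

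The sampler may choose positions adaptively and may return to any proposal it has seen. A causal sampler is the special case $i_j=j$ and $K=N$. As in [1], the code is a fixed function of the index. It may depend on $P$, $Q$ and the sampler, but not on the realized proposals.

For $t>0$ and $0<s<1$, we use the parameters
$$\alpha=\frac1{1+t},\qquad \sigma=\frac1{1-s},\qquad \beta=1+\frac t{1-s},\qquad d=2-s-\alpha,\qquad q=\frac{1-\alpha s}{d}.$$
Direct calculation gives $\frac12<q<1$ and
$$1-q=\frac{(1-\alpha)(1-s)}d,\qquad \frac q\beta=\frac{\alpha(1-s)}d,\qquad \frac{\beta/q-1}{\beta-1}=2-s. \tag{3}$$
The three divergences in our one-shot bounds satisfy
$$2^{(1-\alpha)D_{1+t,1}}=\int w^\alpha\,dh,\qquad 2^{sD_{\sigma,1}}=\int w^{1-s}\,dh,\qquad \Lambda:=2^{(1-\alpha)D_{\beta,q}/d}=q\int h^{q-1}w^{q/\beta}\,dh. \tag{4}$$

### C. Prior Work

Greedy rejection sampling [3] and the Poisson functional representation [4] have expected message length within a logarithmic term of $D(P\|Q)$. For the Campbell cost, [1] gives a lower bound in terms of $D_{1+t}$ and an upper bound in terms of a slightly higher order. Flamich, Hill, Alajaji and Linder [8] recently characterized the Campbell cost of channel simulation within a constant depending only on $t$. They also report an independent characterization by Fan and Wagner for a fixed target and proposal. These characterizations place no constraint on running time.

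For running time, Liu and Verdú [5] showed, under regularity assumptions, that the $s$th moment of the index is governed by $D_{1/(1-s)}$ for causal samplers and by $D_{1+s}$ for noncausal ones. Goc and Flamich [6] proved $\mathbb E[N]\ge2^{D_\infty}$, including for samplers that can return to earlier proposals. Approximate sampling with a fixed number of proposals is studied by Block and Polyanskiy [13]. Flamich and Wells [7] showed that such a budget is compatible with a near-optimal expected message length. To our knowledge, no earlier bound forces a trade-off between running time and Campbell cost.

### D. Contributions

- For every distribution of the running time, we give a lower bound on $L(t)$. We construct a sampler that meets it within a constant depending only on $t$, using four independent searches with that time distribution on average (Theorems 1 and 4).
- For all $P\ll Q$, three linear inequalities describe the achievable pairs $(L(t),R(s))$ within constants depending only on $s$ and $t$ (Theorems 2 and 5). Two of them correspond to the separate optima discussed above. The third couples the costs and is our main new bound.
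- For product distributions with a finite Rényi divergence of sufficiently high order, we find the rate region and its $\log n$ terms (Theorem 7).
- For deadlines below $2^{D_{1+t,1}-1}$, limiting the miss probability to $\delta$ costs $\log(1/\delta)$ extra bits, up to a constant depending on $t$. This is achievable for feasible $\delta$, with a logarithmic factor in the deadline and a constant factor in $\delta$ (Theorems 3 and 6).
- For finite-alphabet memoryless channels simulated by sampling, we find the rate region with the proposal distribution optimized (Theorem 8).

## III. Lower Bounds on Campbell Cost and Running Time

For an $\mathbb N$-valued random variable $T$, write
$$S_k=\mathbb P(T\ge k),\qquad F_T(x)=\mathbb E[\min(T,x)],\quad x\ge0.$$
The function $F_T$ is concave and has slope $S_k$ on $(k-1,k)$.

**Definition 1.** The variable $T$ is *admissible* if $\mathbb P(T>m)\ge G(F_T(m))$ for every integer $m\ge0$. Its *ideal index* is $J_T=\min\{k\in\mathbb N:F_T(k)\ge\Theta\}$.

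Thus
$$\mathbb P(J_T>m)=G(F_T(m)),\qquad p_k:=\mathbb P(J_T=k)=\int_{F_T(k-1)}^{F_T(k)}w\,dh. \tag{5}$$
Admissibility says that $T$ stochastically dominates $J_T$, which is then a.s. finite. Any $\mathbb N$-valued variable that stochastically dominates an admissible one is also admissible.

**Theorem 1.** *The running time $N$ of every exact sampler is admissible, and every uniquely decodable code for its index satisfies $L(t)\ge H_\alpha(J_N)$.*

*Proof.* We refine the counting argument of [6, Thm. A.2] by restricting it to a set of positions. Fix distinct $k_1,\ldots,k_j$. The event $\{N\ge j,\ i_1=k_1,\ldots,i_j=k_j\}$ is determined by the private randomness and $U_{k_1},\ldots,U_{k_{j-1}}$, so it is independent of $U_{k_j}$.

Hence, for measurable $A\subseteq\mathcal U$ and any set $B$ of at most $m$ positions,
$$\begin{aligned}\mathbb P(K\in B,\ U_K\in A)&\le\sum_j\mathbb P(N\ge j,\ i_j\in B,\ U_{i_j}\in A)\\&=Q(A)\,\mathbb E\big|\{j\le N:i_j\in B\}\big|\ \le\ Q(A)F_N(m).\end{aligned}\tag{6}$$
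In the same way,
$$\mathbb P(N\le m,\ U_K\in A)\le\sum_{j\le m}\mathbb P(N\ge j,\ U_{i_j}\in A)=Q(A)F_N(m). \tag{7}$$
Since $\mathbb P(U_K\in A)=P(A)$, maximizing over $A$ in (1) gives
$$\mathbb P(K\notin B)\ge G(F_N(m)),\qquad \mathbb P(N>m)\ge G(F_N(m)).$$
The second inequality is admissibility.

List the codewords by length, $\ell_1\le\ell_2\le\cdots$, and let $\tilde K$ be the rank of $\mathcal C(K)$ in this list. By the first inequality and (5), $\tilde K$ stochastically dominates $J_N$. Therefore
$$2^{tL(t)}=\mathbb E[2^{t\ell_{\tilde K}}]\ge\mathbb E[2^{t\ell_{J_N}}]\ge2^{tH_\alpha(J_N)},$$
by Proposition 1. ∎

Our main lower bound follows from Theorem 1.

**Theorem 2.** *Let $P\ll Q$, $t>0$ and $0<s<1$. Every exact sampler and uniquely decodable code satisfy*
$$L(t)\ge D_{1+t,1}, \tag{8}$$
$$R(s)\ge D_{\sigma,1}+\log s, \tag{9}$$
$$(1-s)L(t)+sR(s)\ge D_{\beta,q}+\log s. \tag{10}$$
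*By Lemma 1, the same bounds hold with $D_{1+t}$, $D_\sigma$ and $D_\beta$, respectively.*

The proof expresses both costs through the inverse of $F_T$.

**Lemma 2.** *Let $T$ be admissible and $h^*=\mathbb E[T]\le\infty$. For $0<h<h^*$, define $\psi(h)$ by $F_T(\psi(h))=h$. Then $\psi(h)\ge h$, the function $w$ vanishes beyond $h^*$, and*
$$\mathbb E[T^s]=s\int_0^{h^*}\psi^{s-1}\,dh, \tag{11}$$
$$\sum_kp_k^\alpha\ \ge\sum_{k:S_k>0}S_k^{\alpha-1}\int_{F_T(k-1)}^{F_T(k)}w^\alpha\,dh\ \ge\int_0^{h^*}w^\alpha\Big(\frac{\psi}{h}\Big)^{1-\alpha}dh, \tag{12}$$
$$\frac{1-s}t\log\mathbb E[J_T^t]+\log\mathbb E[T^s]\ \ge\ D_{\beta,1}+\log s. \tag{13}$$

*Proof.* We have $\psi(h)\ge h$ because $F_T(x)\le x$. Admissibility gives $G(F_T(m))\to0$, so $w$ vanishes beyond $h^*$. For (11), substitute $h=F_T(x)$ in $\mathbb E[T^s]=\int_0^\infty sx^{s-1}\mathbb P(T>x)\,dx$.

The first inequality in (12) is Jensen's inequality on the interval in (5), which has length $S_k$. For $h$ in that interval, concavity gives $h=F_T(\psi(h))\ge\psi(h)S_k$. This proves the second inequality.

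Finally, $J_T=\lceil\psi(\Theta)\rceil$, so $\mathbb E[J_T^t]\ge\int_0^{h^*}w\psi^t\,dh$. Since $t=(1-s)(\beta-1)$, Hölder's inequality and (11) give
$$\int w^{1/\beta}\,dh=\int_0^{h^*}(w\psi^t)^{1/\beta}(\psi^{s-1})^{1-1/\beta}\,dh\le\mathbb E[J_T^t]^{1/\beta}\Big(\frac{\mathbb E[T^s]}s\Big)^{1-1/\beta}.$$
Taking logarithms and multiplying by $\beta/(\beta-1)$ yields (13). ∎

*Proof of Theorem 2.* By Theorem 1, we may apply Lemma 2 with $T=N$, and $2^{(1-\alpha)L(t)}\ge\sum_kp_k^\alpha$. Bound (8) follows from (12), the inequality $\psi(h)\ge h$, and (4).

For (9), use (13) with $t=s$, in which case $\beta=\sigma$. Admissibility gives $\mathbb E[J_N^s]\le\mathbb E[N^s]$, so the left side of (13) is at most $R(s)$.

For (10), apply Hölder's inequality to (12) and (11) with weights $(1-s)/d$ and $(1-\alpha)/d$. These weights sum to one, and the powers of $\psi$ cancel. By (3) and (4),
$$\Big(2^{(1-\alpha)L(t)}\Big)^{\frac{1-s}d}\Big(\frac{2^{sR(s)}}s\Big)^{\frac{1-\alpha}d}\ \ge\int h^{q-1}w^{q/\beta}\,dh=\frac\Lambda q\ \ge\ \Lambda.$$
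Take logarithms and multiply by $d/(1-\alpha)$. ∎

*Remark 1.* Let $s=t<1$, so that $\beta=1/(1-t)$. A causal sampler has $N=K$. If its index distribution is nonincreasing, then $L(t)\ge R(t)$, because the $k$th shortest codeword has length at least $\log k$ by Kraft's inequality. Hence $L(t)\ge D_{1/(1-t)}+\log t$, a one-shot form of [1, Thm. 5] for $t<1$.

Inequality (10) also describes what it costs to go below this value. Any sampler with $L(t)\le D_{1/(1-t)}-x$ must have
$$R(t)\ge D_{1/(1-t)}+\frac{1-t}t\,x+\frac{\log t}t .$$

We next replace the moment constraint by a deadline.

**Theorem 3.** *Let $\tau\in\mathbb N$ and $0<\delta<1$. If an exact sampler has $\mathbb P(N>\tau)\le\delta$, then $G(\tau)\le\delta$. If also $\tau\le2^{D_{1+t,1}-1}$, then*
$$L(t)\ge D_{1+t,1}+\log\frac1\delta+\frac{\log(1-2^{\alpha-1})}{1-\alpha}.$$

*Proof.* The first claim follows from admissibility and $F_N(\tau)\le\tau$. For the second, keep only the terms $k>\tau$ in the middle expression of (12). These have $S_k\le\delta$. Jensen's inequality gives $\int_0^\tau w^\alpha\,dh\le\tau^{1-\alpha}$, so
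$$2^{(1-\alpha)L(t)}\ge\delta^{\alpha-1}\int_\tau^\infty w^\alpha\,dh\ge\delta^{\alpha-1}\big(2^{(1-\alpha)D_{1+t,1}}-\tau^{1-\alpha}\big).$$
The assumption on $\tau$ completes the proof. ∎

The trade-off extends beyond i.i.d. proposals and fixed codes when the target is available only through queries. Let $\mathcal U$ be finite, let $Q$ have positive rational masses, and let $M$ be such that every $MQ(u)$ is an integer. Let $X$ be uniform over the maps $x:\{1,\ldots,M\}\to\mathcal U$ that take each value $u$ exactly $MQ(u)$ times. Consider the channel $W(y\mid x)=r(x(y))/M$.

A *black-box protocol* has arbitrary common randomness $Z$, independent of $X$. The sender may use private randomness and learns about $X$ only by querying values $X(y)$, at $N$ distinct points. It transmits a word of a uniquely decodable code that may depend on $Z$. The receiver computes $Y$ from this word and $Z$, and we require $Y\sim W(\cdot\mid X)$ given $X$. We assume that $Y$ is among the queried points, which costs at most one more query.

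**Proposition 2.** *Let $v_M$ be the infimum of $(1-s)L(t)+sR(s)$ over black-box protocols. Then $\liminf_{M\to\infty}v_M\ge D_\beta(P\|Q)+\log s$.*

The proof is in Appendix B. Conversely, any sampler for $(P,Q)$ gives a black-box protocol with no larger costs, by using uniform proposals on $\{1,\ldots,M\}$.

## IV. Upper Bounds Using a Random Search Horizon

We now show that Theorem 1 is nearly tight for every admissible time distribution. Put
$$c_0(t)=1+\frac1{1-\alpha}\log\frac1{4^\alpha-3^\alpha}.$$

**Theorem 4.** *For every admissible $T$ there is an exact sampler such that, for all $0<s<1$ and $g,\tau\in\mathbb N$,*
$$\mathbb E[N^s]\le4\,\mathbb E[T^s],\qquad \mathbb P(N>g\tau)\le(3/4)^g+4\,\mathbb P(T>\tau).$$
*For every $t>0$, its index has a prefix code with $L(t)\le H_\alpha(J_T)+c_0(t)$.*

The sampler draws a horizon distributed as $T$ and scans the proposals backwards from it. It cuts $r$ into horizontal slices, as greedy rejection sampling does [3], [6], but the thicknesses of the slices are prescribed by $T$. It also divides each acceptance probability by the probability of reaching that step, a device used in online rounding [14].

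*Proof.* Write $F=F_T$ and define
$$r_k=\min(r,F(k))-\min(r,F(k-1)).$$
Then $0\le r_k\le S_k$ and $\int r_k\,dQ=p_k$. Since $\sum_kr_k\le r$ and $\sum_kp_k=1$, we have $\sum_kr_k=r$ $Q$-a.e.

*One round.* Draw $V$ uniformly from $(0,1)$ and set $T'=\max\{k:S_k>V\}$, which is distributed as $T$. Given $V=v$, examine fresh proposals $U'_k$ in the order $k=T',T'-1,\ldots,1$. At step $k$, accept and stop with probability
$$\frac{v\,r_k(U'_k)}{2S_k^2(1-b_k)},\qquad\text{where}\quad b_k=\frac v2\sum_{i=k+1}^{T'}\frac{p_i}{S_i^2}. \tag{14}$$
If no proposal is accepted, the round fails.

We check that (14) is a probability. Let $y_i=\sum_{j\ge i}p_j=G(F(i-1))$. Admissibility gives $y_i\le S_i$, and $v<S_i$ for $i\le T'$. Thus $S_i\ge\max(y,v)$ for $y\in(y_{i+1},y_i)$, an interval of length $p_i$. For $i>k$ these intervals are disjoint subsets of $(0,S_k)$. Hence
$$b_k\le\frac v2\int_0^{S_k}\frac{dy}{\max(y,v)^2}=\frac v2\Big(\frac2v-\frac1{S_k}\Big)=1-\frac v{2S_k}.$$
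So $1-b_k>0$, and (14) is at most $r_k/S_k\le1$.

By downward induction on $k$, the round reaches step $k$ with conditional probability $1-b_k$, and
$$\mathbb P(\text{accept at }k,\ U'_k\in A\mid V=v)=\frac v{2S_k^2}\int_Ar_k\,dQ\qquad(v<S_k).$$
Integrating over $v\in(0,S_k)$ gives
$$\mathbb P(\text{accept at }k,\ U'_k\in A)=\frac14\int_Ar_k\,dQ.$$
The round therefore succeeds with probability exactly $1/4$. Given success, the accepted proposal has distribution $P$, and the accepted step is distributed as $J_T$.

*Repetition.* Fix a bijection $\iota:\mathbb N^2\to\mathbb N$. Run independent rounds until one succeeds, with round $j$ using $U'_k=U_{\iota(j,k)}$. Let $\Gamma$ be the number of rounds and $J$ the accepted step. Then $\Gamma$ is geometric with parameter $1/4$ and independent of $J$. The index $K=\iota(\Gamma,J)$ satisfies $U_K\sim P$ and
$$H_\alpha(K)=H_\alpha(J_T)+H_\alpha(\Gamma)=H_\alpha(J_T)+c_0(t)-1.$$
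Proposition 1 gives the required code.

If $T_j$ is the horizon of round $j$, then $N\le\sum_{j\le\Gamma}T_j$, and the event $\{\Gamma\ge j\}$ is independent of $T_j$. Subadditivity of $x^s$ gives
$$\mathbb E[N^s]\le\sum_j\mathbb P(\Gamma\ge j)\,\mathbb E[T^s]=4\,\mathbb E[T^s].$$
Finally, $N>g\tau$ implies that $\Gamma>g$ or that $T_j>\tau$ for some $j\le\Gamma$. A union bound gives the tail estimate. ∎

*Remark 2.* The moment bounds do not depend on random access. At most $z$ pairs satisfy $j(j+1)k\le z$, so we can choose $\iota$ with $\iota(j,k)\le j(j+1)k$. The largest position used then has $s$th moment at most
$$\sum_j(3/4)^{j-1}j(j+1)\,\mathbb E[T^s]=128\,\mathbb E[T^s].$$
Requiring the sampler to read $U_1,U_2,\ldots$ in order therefore changes only the constants in Theorem 5.

The next theorem shows that, up to constants, there are no constraints on the two costs beyond (8)–(10).

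**Theorem 5.** *Let $P\ll Q$, $t>0$ and $0<s<1$. Suppose the real numbers $L$ and $R$ satisfy*
$$L\ge D_{1+t,1},\qquad R\ge D_{\sigma,1},\qquad (1-s)L+sR\ge D_{\beta,q}.$$
*Then some exact sampler and prefix code have*
$$L(t)\le L+\frac{\log13}{1-\alpha}+c_0(t),\qquad R(s)\le R+\frac{\log40}s.$$

We first bound the entropy of the ideal index. Write $w_j=w(2^j)$. In the rest of this section, sums over $j$ run over the integers $j\ge0$ with $w_j>0$. Comparing the $j$th term with the integral over $(2^{j-1},2^j)$, and using $q>1/2$, gives
$$\sum_j2^jw_j^\alpha\le2\int w^\alpha\,dh,\qquad \sum_j2^{jq}w_j^{q/\beta}\le\frac{\Lambda}{1-2^{-q}}\le4\Lambda. \tag{15}$$

**Lemma 3.** *Let $T$ be admissible. Suppose that positive integers $m_j$ satisfy $F_T(m_j)\ge2^{j+1}$ whenever $w_j>0$. Then*
$$2^{(1-\alpha)H_\alpha(J_T)}\le1+\sum_j(2^jw_j)^\alpha m_j^{1-\alpha}.$$

*Proof.* On $\{\Theta\le1\}$ we have $J_T=1$. The event $\{2^j<\Theta\le2^{j+1}\}$ has probability at most $2^jw_j$, and on it $J_T\le m_j$. Split each $p_k$ over these events and use subadditivity of $x^\alpha$. The first event contributes at most 1. By concavity, $m$ masses with total $p$ contribute at most $p^\alpha m^{1-\alpha}$, which bounds the contribution of each other event. ∎

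*Proof of Theorem 5.* We start with a fast admissible horizon, $T_0=\lceil1/w(\Theta)\rceil$. For $m\in\mathbb N$, let $h_m$ be the length of the initial interval $\{h:w(h)\ge1/m\}$. Then
$$\mathbb P(T_0>m)=G(h_m),\qquad F_{T_0}(m)\ge\int_0^{h_m}w\cdot\frac1w\,dh=h_m.$$
So $T_0$ is admissible. Since $w\le1$, (4) gives $\mathbb E[T_0^s]\le2\int w^{1-s}\,dh\le2\cdot2^{sR}$.

Next we add searches that reduce the index. Choose $\lambda>0$ with $\lambda^{s-1}\Lambda=2^{sR}$. The third hypothesis gives
$$\lambda^{1-\alpha}\Lambda=2^{(1-\alpha)(D_{\beta,q}-sR)/(1-s)}\le2^{(1-\alpha)L}. \tag{16}$$
Set
$$\mu_j=\lambda\big(2^{j(1-\alpha)}w_j^{-\alpha}\big)^{1/d},\qquad m_j=\max(2^{j+1},\lceil\mu_j\rceil).$$
Then $\mu_j\le m_j\le2\max(2^j,\mu_j)$. With $z_j=2^{jq}w_j^{q/\beta}$, the identities (3) give
$$2^j\mu_j^{s-1}=\lambda^{s-1}z_j,\qquad (2^jw_j)^\alpha\mu_j^{1-\alpha}=\lambda^{1-\alpha}z_j. \tag{17}$$

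Let $\xi_j$ be Bernoulli variables with means $2^{j+1}/m_j$, and put $T=\max(T_0,\sup_j\xi_jm_j)$. By (15) and (17),
$$\mathbb E[T^s]\le\mathbb E[T_0^s]+\sum_j2^{j+1}m_j^{s-1}\le2\cdot2^{sR}+8\lambda^{s-1}\Lambda=10\cdot2^{sR}.$$
In particular, $T$ is a.s. finite. It is admissible because $T\ge T_0$.

Moreover, $F_T(m_j)\ge m_j\,\mathbb P(\xi_j=1)=2^{j+1}$. Lemma 3, (15)–(17) and $1\le\int w^\alpha\,dh\le2^{(1-\alpha)L}$ now give
$$2^{(1-\alpha)H_\alpha(J_T)}\le1+2\sum_j2^jw_j^\alpha+2\lambda^{1-\alpha}\sum_jz_j\le(1+4+8)\,2^{(1-\alpha)L}.$$
Applying Theorem 4 to $T$ completes the proof. ∎

A different horizon matches Theorem 3.

**Theorem 6.** *Suppose $D_{1+t,1}<\infty$, $\tau\in\mathbb N$, $0<\delta<1$ and $G(\tau)\le\delta$. Then some exact sampler and prefix code have*
$$\mathbb P\big(N>\tau\lceil3\log(1/\delta)\rceil\big)\le5\delta,\qquad L(t)\le D_{1+t,1}+\log\frac1\delta+\frac{\log17}{1-\alpha}+c_0(t).$$

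*Proof.* The first series in (15) converges. We can therefore choose numbers $\nu_j\ge1$, for $j\ge0$, that tend to infinity slowly enough that
$$\sum_j2^jw_j^\alpha\nu_j^{1-\alpha}\le4\int w^\alpha\,dh.$$
Put $m_j=\lceil2^{j+1}\nu_j/\delta\rceil$ and $S'_k=\sup\{\delta/\nu_j:j\ge0,\ m_j\ge k\}$. The sequence $S'_k$ is nonincreasing, is at most $\delta$, and tends to zero. Define
$$S_k=1\quad(k\le\tau),\qquad S_k=\max\{S'_k,\ G(S_1+\cdots+S_{k-1})\}\quad(k>\tau).$$

This sequence is nonincreasing. It also tends to zero, since otherwise its partial sums would diverge and both terms of the maximum would tend to zero. So $S_k=\mathbb P(T\ge k)$ for some $\mathbb N$-valued $T$. By construction, $T$ is admissible, $\mathbb P(T>\tau)\le\delta$, and $F_T(m_j)\ge m_j\delta/\nu_j\ge2^{j+1}$.

Since $m_j\le2^{j+2}\nu_j/\delta$, Lemma 3 gives
$$2^{(1-\alpha)H_\alpha(J_T)}\le1+16\,\delta^{\alpha-1}\int w^\alpha\,dh\le17\,\delta^{\alpha-1}\int w^\alpha\,dh.$$
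Apply Theorem 4 with $g=\lceil3\log(1/\delta)\rceil$, for which $(3/4)^g\le\delta$. ∎

## V. Asymptotic Results

Consider target $P^{\otimes n}$ and proposal $Q^{\otimes n}$. A pair of real numbers $(L,R)$ is *achievable* if some sequence of exact samplers and codes has $\limsup_nL(t)/n\le L$ and $\limsup_nR(s)/n\le R$.

**Theorem 7.** *Let $t>0$ and $0<s<1$, and suppose $D_a(P\|Q)<\infty$ for some $a>\max(\beta,\sigma)$. Then $(L,R)$ is achievable if and only if*
$$L\ge D_{1+t},\qquad R\ge D_{\frac1{1-s}},\qquad (1-s)L+sR\ge D_{1+\frac t{1-s}}. \tag{18}$$
*If $r$ is not $P$-a.s. constant, the following conditions on the costs at blocklength $n$ are necessary and sufficient up to $O(1)$ terms:*
$$\begin{gathered}L(t)\ge nD_{1+t}+\tfrac12\log n,\qquad R(s)\ge nD_\sigma+\tfrac12\log n,\\ (1-s)L(t)+sR(s)\ge nD_\beta+\big(1-\tfrac s2\big)\log n.\end{gathered}$$

*Proof.* Apply Theorems 2 and 5 to the product pair, and expand the three divergences by Lemma 1(3). The coefficient of $\log n$ is $1/2$ when $b=1$. By (3), it is $(2-s)/2$ when $(a,b)=(\beta,q)$. If $r$ is $P$-a.s. constant, there are no logarithmic terms. Dividing by $n$ gives (18) in both cases. ∎

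Suppose that $r$ is not $P$-a.s. constant. Then $D_a$ is strictly increasing in $a$ where it is finite [12, Thm. 3]. If $s\le t$, we have $\beta\ge\sigma$ and $\beta>1+t$, so
$$D_\beta>(1-s)D_{1+t}+sD_\sigma.$$
The pair $(D_{1+t},D_\sigma)$ is therefore not achievable. The least time exponent compatible with the optimal rate of [1] is
$$\frac{D_\beta-(1-s)D_{1+t}}s>D_\sigma .$$
So every rate-optimal sampler has an exponentially larger $\mathbb E[N^s]$ than the fastest sampler.

This conflict does not arise for expected message length. For fixed $s$, the pair $(D_{1+t},D_\sigma)$ satisfies (18) for all sufficiently small $t$, because $D_\beta\to D(P\|Q)<D_\sigma$ as $t\to0$. Since the expected length is at most $L(t)$, an expected length per sample arbitrarily close to $D(P\|Q)$ is compatible with the optimal time exponent.

For deadlines, the trade-off takes a simple form.

**Corollary 1.** *Suppose $D_a<\infty$ for some $a>1+t$. Let $\rho<D_{1+t}$ and $0<\eta<\sup_{u>0}u(\rho-D_{1+u})$. Among exact samplers with $\mathbb P(N>2^{n\rho})\le2^{-n\eta}$, the infimum of $L(t)/n$ tends to $D_{1+t}+\eta$.*

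*Proof.* The hypotheses imply $\rho>0$. By Lemma 1, $D_{1+t,1}(P^{\otimes n}\|Q^{\otimes n})=nD_{1+t}+O(\log n)$. The lower bound is Theorem 3 with $\tau=\lfloor2^{n\rho}\rfloor$.

For the upper bound, use Theorem 6 with $\delta=2^{-n\eta}/5$ and $\tau=\lfloor2^{n\rho}/\lceil3\log(1/\delta)\rceil\rfloor$. Choose $u>0$ with $u(\rho-D_{1+u})>\eta$. For the product pair, Markov's inequality gives
$$G(\tau)\le P^{\otimes n}\Big(\frac{dP^{\otimes n}}{dQ^{\otimes n}}>\tau\Big)\le\tau^{-u}2^{nuD_{1+u}},$$
which is at most $\delta$ for large $n$. ∎

We now turn to channel simulation by sampling. The sender observes $X^n\sim P_X^{\otimes n}$, independent of the proposals, and runs an exact sampler with target $W^{\otimes n}(\cdot\mid X^n)$. The proposal distribution $Q_n$ on $\mathcal Y^n$ may be chosen freely and need not be a product. Neither $Q_n$ nor the code may depend on $X^n$. The expectations defining $L(t)$ and $R(s)$ now include $X^n$.

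**Theorem 8.** *For finite input and output alphabets, $t>0$ and $0<s<1$, the pair $(L,R)$ is achievable by sampling if and only if*
$$L\ge I^{\rm S}_{1+t},\qquad R\ge I^{\rm LP}_{\frac1{1-s}},\qquad (1-s)L+sR\ge I^{\rm LP}_{1+\frac t{1-s}}. \tag{19}$$

*Proof.* Discard letters of zero probability. For an input block $x$, write $D_a(x)=D_a(W^{\otimes n}(\cdot\mid x)\|Q_n)$, and define $D_{a,b}(x)$ likewise. Put $\gamma=1-1/\beta$. Then
$$\gamma(1-s)=\frac t\beta,\qquad \frac1\gamma=\frac{1-s}t+1,\qquad \frac{\sigma-1}\sigma=s.$$

*Converse.* Let $L_x$ and $R_x$ be the costs given $X^n=x$, so that $2^{tL(t)}=\mathbb E[2^{tL_{X^n}}]$ and $2^{sR(s)}=\mathbb E[2^{sR_{X^n}}]$. Theorem 2 applies for each $x$. Its first two bounds, together with (2) and additivity, give
$$L(t)\ge nI^{\rm S}_{1+t},\qquad R(s)\ge nI^{\rm LP}_\sigma+\log s.$$
Its third bound and Hölder's inequality give
$$\mathbb E\big[2^{\gamma(D_\beta(X^n)+\log s)}\big]\le\mathbb E\big[(2^{tL_{X^n}})^{1/\beta}(2^{sR_{X^n}})^{\gamma}\big]\le2^{\gamma((1-s)L(t)+sR(s))}.$$
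Hence $(1-s)L(t)+sR(s)\ge nI^{\rm LP}_\beta+\log s$.

*Achievability.* Let $(L,R)$ satisfy (19). Let $Q^{(1)},Q^{(2)},Q^{(3)}$ be minimizers in (2) for the three informations in (19). They have full support, since the minima are finite. Take
$$Q_n=\frac13\sum_{i=1}^3(Q^{(i)})^{\otimes n}.$$
Replacing a component by this mixture increases each divergence by at most $\log3$. Consequently,
$$\frac1t\log\mathbb E[2^{tD_{1+t}(X^n)}]\le nL+\log3,\qquad \frac1s\log\mathbb E[2^{sD_\sigma(X^n)}]\le nR+\log3, \tag{20}$$
and
$$\bar D:=\frac1\gamma\log\mathbb E[2^{\gamma D_\beta(X^n)}]\le n((1-s)L+sR)+\log3.$$

We allocate the two budgets among the inputs. Put $e_x=\gamma(D_\beta(x)-\bar D)$, so that $\mathbb E[2^{e_{X^n}}]=1$. For a constant $C$, set
$$\hat L_x=\max\{D_{1+t}(x),\ nL+e_x/t\}+C\log n,\qquad \hat R_x=\max\{D_\sigma(x),\ nR+e_x/s\}+C\log n.$$
Then $(1-s)\hat L_x+s\hat R_x\ge D_\beta(x)-\log3+C\log n$.

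The nonzero likelihood ratios lie between $2^{-O(n)}$ and $2^{O(n)}$, uniformly in $x$. The variable $\lceil\Sigma\rceil$ in Lemma 1(2) therefore takes $O(n)$ values, and $D_{a,b}(x)\le D_a(x)+O(\log n)$. For large $C$ and all $n\ge2$, Theorem 5 applies to $(\hat L_x,\hat R_x)$ for every $x$.

It remains to use a single code. Since $Q_n$ is permutation invariant, the width function depends on $x$ only through its type. The same is then true of the index distribution and prefix code constructed in Theorem 5. Put a fixed-length label of the type, of $O(\log n)$ bits, in front of each codeword. The labelled words form a prefix-free set, and we assign to each index the shortest of its labelled words.

By (20) and $\mathbb E[2^{e_{X^n}}]=1$, the resulting protocol has $L(t)\le nL+O(\log n)$ and $R(s)\le nR+O(\log n)$. ∎

## VI. Numerical Examples

Let $P=\mathcal N(0,1)$ and $Q=\mathcal N(\mu,1)$ with $\mu\ne0$. Then $D_a=a\kappa$, where $\kappa=\frac12\mu^2\log e$. The third inequality in (18) excludes the pair of separate optima exactly when $s<2t/(1+t)$. In that case, the optimal trade-off is the segment joining
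$$(L,R)=\kappa\Big(1+t,\ \ 1+t+\frac t{1-s}\Big)\qquad\text{and}\qquad (L,R)=\kappa\Big(\frac{1+t-2s}{(1-s)^2},\ \ \frac1{1-s}\Big).$$
Table I gives the values for $\mu=5$, one of the pairs considered in [1]. Its first row has no trade-off. In its third row, attaining either optimum doubles the other exponent.

**Table I.** Rates in bits per sample for $P=\mathcal N(0,1)$ and $Q=\mathcal N(5,1)$.

| $t$ | $s$ | Least $L$ | Least $R$ at that $L$ | Least $R$ | Least $L$ at that $R$ |
|---|---|---|---|---|---|
| 1/4 | 1/2 | 22.5 | 36.1 | 36.1 | 22.5 |
| 1/2 | 1/2 | 27.1 | 45.1 | 36.1 | 36.1 |
| 1 | 1/2 | 36.1 | 72.1 | 36.1 | 72.1 |
| 1 | 1/4 | 36.1 | 60.1 | 24.0 | 48.1 |

As a channel example, take the binary symmetric channel with uniform input and crossover probability $\epsilon$. By symmetry and convexity, the uniform distribution attains both minima in (2), so $I_a^{\rm S}=I_a^{\rm LP}=1-H_a(\mathrm{Bern}(\epsilon))$. For $\epsilon=0.1$ and $s=t=1/2$, the optimal segment joins approximately $(0.649,\,0.778)$ and $(0.714,\,0.714)$.

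## VII. Conclusion

Under the Campbell cost, the communication and running time of exact sampling cannot in general be optimized together. We determined their trade-off within constants for every pair $P\ll Q$. We also found the exact rate regions for product distributions under a moment assumption and for finite-alphabet memoryless channels. For $t<1$, the causal bound of [1] is the point of the region at which $s=t$ and $L=R$.

Several questions remain. Our additive constants are not optimized, and they grow as $s$ or $t$ tends to zero. Our running time counts examined proposals and does not include the work of computing $w$. The lower bounds cover samplers and the black-box protocols of Proposition 2, but not protocols that exploit structure in the channel, for example by treating coordinates separately. It would be interesting to identify which kinds of structure remove the trade-off.

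## Appendix

### A. Proof of Lemma 1

Let $\theta=b/a\in(0,1)$ and $\varphi(h)=b\int_0^hy^{b-1}w(y)^\theta\,dy$. Then $D_{a,b}=\frac1{\theta(a-1)}\log\varphi(\infty)$.

*Part 1.* Monotonicity of $w$ gives $\varphi(h)\ge h^bw(h)^\theta$. Hence
$$\mathbb E_Q[r^a]=a\int h^{a-1}w\,dh\le\frac1\theta\int\varphi^{1/\theta-1}\varphi'\,dh=\varphi(\infty)^{1/\theta}.$$

*Part 2.* Write $\asymp$ for equality up to factors depending only on $a$ and $b$. For $j\in\mathbb Z$, let $u_j=Q(2^{j-1}<r\le2^j)$ and $\pi_j=\mathbb P(\lceil\Sigma\rceil=j)$. We have
$$u_{j+1}^\theta\le w(2^j)^\theta\le\sum_{i>j}u_i^\theta,\qquad 2^{ja}u_j\asymp\pi_j\,\mathbb E_Q[r^a].$$
Splitting the integral into dyadic intervals and summing a geometric series gives
$$\varphi(\infty)\asymp\sum_j2^{jb}w(2^j)^\theta\asymp\sum_j(2^{ja}u_j)^\theta\asymp\mathbb E_Q[r^a]^\theta\sum_j\pi_j^\theta.$$
Taking logarithms proves the claim.

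*Part 3.* For the product pair, $\Sigma$ is a sum of $n$ i.i.d. variables. If $r$ is $P$-a.s. constant, then $\Sigma$ is constant and Part 2 suffices. Otherwise the summands have positive variance. They have finite moments of all orders, because $\mathbb E_Q[r^{a\pm\varepsilon}]<\infty$ for small $\varepsilon>0$.

The Berry–Esseen theorem gives $\max_j\pi_j=O(n^{-1/2})$, so $H_\theta(\lceil\Sigma\rceil)\ge\frac12\log n-O(1)$.

For the reverse bound, let $f_j=1+|j-\mathbb E\Sigma|/\sqrt n$. Hölder's inequality gives
$$\sum_j\pi_j^\theta\le\Big(\sum_j\pi_jf_j^{2(1-\theta)/\theta}\Big)^\theta\Big(\sum_jf_j^{-2}\Big)^{1-\theta}.$$
The first factor is bounded, since each absolute moment of $(\Sigma-\mathbb E\Sigma)/\sqrt n$ is bounded in $n$. The second is $O(n^{(1-\theta)/2})$. Thus $H_\theta(\lceil\Sigma\rceil)=\frac12\log n+O(1)$. Part 2 and the additivity of $D_a$ finish the proof. ∎

### B. Proof of Proposition 2

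We may assume that the limit inferior is finite. Take a sequence of protocols, with $M\to\infty$, whose objectives converge to it. Since $L(t)\ge0$, the moments $\mathbb E[N^s]$ are bounded. Along a subsequence, $N$ therefore converges in distribution to an $\mathbb N$-valued variable $T$.

Fix $m,\tau\in\mathbb N$ and $A\subseteq\mathcal U$, and let $M>\max(m,\tau)$. Condition on $Z$, the private randomness and the earlier answers. Each of the first $\tau$ answers then lies in $A$ with probability at most $Q(A)M/(M-\tau)$. Also, $X(Y)\sim P$.

Let $\tilde K$ be the rank by length of the transmitted word, with ties broken lexicographically. The outputs associated with the $m$ shortest words form a set of at most $m$ points determined by $Z$. Counting as in (6) and (7) gives
$$P(A)\le\mathbb P(\tilde K>m)+\mathbb P(N>\tau)+\frac M{M-\tau}\,Q(A)F_N(m),$$
$$P(A)\le\mathbb P(N>m)+\frac M{M-m}\,Q(A)F_N(m).$$
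Let $M\to\infty$, then let $\tau\to\infty$, and maximize over $A$. The second inequality shows that $T$ is admissible. The first shows that $\liminf\mathbb P(\tilde K>m)\ge\mathbb P(J_T>m)$ for every $m$.

Kraft's inequality, applied for each value of $Z$, gives $2^{tL(t)}\ge\mathbb E[\tilde K^t]$. Fatou's lemma then yields
$$\liminf2^{tL(t)}\ge\mathbb E[J_T^t],\qquad \liminf2^{sR(s)}\ge\mathbb E[T^s].$$
The proposition follows from (13) and Lemma 1(1). ∎
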